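# Individual Guarantees for Stochastic Adwords

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the adwords problem with i.i.d. queries from an *unknown distribution*, and ask for a guarantee for every advertiser instead of one for the total revenue. The algorithm is given targets that can be met in the distribution instance, each at least $k$ times the advertiser's largest bid. If the distribution is known, every advertiser can be given all but an $O(1/\sqrt k)$ fraction of its target in expectation. If it is unknown, this is possible for the sum, but we show that it is impossible advertiser by advertiser. Suppose that each advertiser has at most $\Delta$ competitors and each query at most $d\ge2$ bidders. If each advertiser has a single nonzero bid value, the optimal loss is $\Theta(\sqrt{\log(3\min(\Delta,dk))/k})$. For arbitrary bids the exponent changes: for $\Delta\ge4$ and $k\ge 2$, the optimal loss lies between $\Omega((\log\Delta/k)^{1/3})$ and $O((\log\Delta\log k/k)^{1/3})$. All losses are capped at 1. Both upper bounds come from efficient algorithms and are independent of the number of advertisers.

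*Additional Key Words and Phrases:* Adwords, online algorithms, unknown distribution, individual fairness

## 1. INTRODUCTION

A search engine has told each of its $n$ advertisers how much it can expect to spend. The promises are consistent, in that the average traffic is enough to keep all of them. Queries now arrive one at a time from a distribution that the search engine does not know. How nearly can it keep each promise?

The question comes from the work of Devanur, Sivan and Azar [2012]. They analyze a hypothetical algorithm that knows the distribution and rounds a solution of the expected instance. If that solution consumes $C_i$ from advertiser $i$, and $C_i$ is at least $k$ times the largest bid of $i$, then this algorithm collects $(1-O(1/\sqrt k))C_i$ in expectation from *each* $i$. Their actual algorithm is given the $C_i$'s but not the distribution, and a hybrid argument shows that it meets the same bound *summed over $i$*. This removed the factor $\log n$ present in earlier bounds.

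The hybrid argument says nothing about any one advertiser. Can an algorithm that knows only the $C_i$'s reproduce the individual guarantees? If not, can it at least give individual guarantees that do not depend on $n$?

We show that the answer to the first question is no, and that the answer to the second is yes when competition is sparse. Let each advertiser have at most $\Delta$ competitors and each query at most $d$ bidders. Table I gives the resulting losses.

*Table I. Fraction of the target lost in expectation. The number of advertisers is unrestricted, and losses are capped at 1. Section 2.3 has the exact statements.*

| Distribution | Guarantee | Loss |
|---|---|---|
| known | each advertiser | $\Theta(1/\sqrt k)$ |
| unknown | total revenue | $\Theta(1/\sqrt k)$ |
| unknown | each advertiser, earlier work | $O(\sqrt{\log(nk)/k})$ |
| unknown | each advertiser, single-bid instances (**new**) | $\Theta(\sqrt{\log(3\min(\Delta,dk))/k})$ |
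| unknown | each advertiser, arbitrary bids, $\Delta\ge4$ (**new**) | $\Omega((\log\Delta/k)^{1/3})$ and $O((\log\Delta\log k/k)^{1/3})$ |

Two features of the table deserve mention. First, with 0/1 bids and two bidders per query, the loss is $\Theta(\sqrt{\log k/k})$ when $\Delta$ is unrestricted. So $n$ disappears, but a logarithm remains. Second, for total revenue, instances with one bid value per advertiser are as hard as any, up to constants. For individual guarantees they are polynomially easier. With four competitors per advertiser they lose $\Theta(k^{-1/2})$, while a second bid value raises the loss to $k^{-1/3}$, up to a factor of $\log^{1/3}k$.

The results have some limits. The guarantees hold in expectation. The algorithms need the targets, which here define what each advertiser is owed, and they solve linear or quadratic programs at every step. For arbitrary bids the algorithm also needs $\Delta$, and a gap of $O(\log^{1/3}k)$ remains between our bounds.

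### 1.1. Related Work

For total revenue, a loss of $O(1/\sqrt k)$ was obtained by Alaei et al. [2012] with a known distribution and by Devanur et al. [2012] with known consumptions. Kesselheim et al. [2014] need neither, even in random order. We use their idea of solving an offline problem on each prefix and following it for the newest query.

With an unknown distribution, the individual guarantees we know of come from max-min objectives. The resource allocation algorithm of Devanur et al. [2019] gives the third row of Table I. See also Kawase and Sumita [2022] and Hajiaghayi et al. [2022]. These works control the worst advertiser in the realized outcome. For that objective a dependence on $n$ is unavoidable even when no two advertisers compete.

Our objective, the smallest of the expectations, was studied by Ma et al. [2021] for matching with unit capacities and a *known* distribution. They obtain a ratio of 0.725 for integral arrival rates, and show that the problem is no harder than maximizing a weighted sum. Our lower bounds separate individual from total guarantees when the distribution is unknown. The example in Section 3.3 builds on one that they give for adversarial arrivals. Hidden layered structures also underlie the makespan lower bounds of Im et al. [2024] and Ayvazo and Cohen [2027].

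We borrow several classical tools. The single-bid rule is a lexicographically optimal flow [Megiddo 1974]. We count connected sets as in Beck [1991], and witness trees as in the analysis of balanced allocations [Vöcking 2003]. The geometric blending in Section 4.2 is a fractional form of the random radii of Linial and Saks [1993].

### 1.2. The Algorithm

At step $t$ of $m$, we scale the targets by $t/m$, allocate the first $t$ queries fractionally, and follow that allocation for the newest query. Everything depends on how the fractional allocation is chosen.

Call the advertiser to whom the hypothetical algorithm would give a query its *owner*. Owners are invisible to us. Most advertisers own about as much as their scaled target, but when $n$ is large some own much less. Their shortfall has to be borne by someone, and we must not keep passing it to the same advertiser.

Here is nearly the whole argument for 0/1 bids, equal scaled targets $\mu$, and constant $\Delta$. Choose the most balanced allocation, and suppose that $u$ receives at most $(1-\theta)\mu$. The queries that $u$ owns go to advertisers who receive no more than $u$. The same holds for the queries that they own, and so on. We arrive at a connected set $S\ni u$ that owns at most $(1-\theta)\mu|S|$ queries. For a fixed set of size $s$ this has probability at most $e^{-\theta^2\mu s/2}$, and there are at most $\Delta^{2s}$ such sets. So $u$ loses an $O(1/\sqrt\mu)$ fraction in expectation, whatever $n$ is.

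With unequal bids, a small shortfall of one advertiser can be expensive for a neighbor to cover. The intuition for the exponent is as follows. If everyone may lose an $\epsilon$ fraction, a large cost must be shared along a chain of about $1/\epsilon$ advertisers. About $\Delta^{1/\epsilon}$ advertisers lie within that distance, and telling which of them is really short requires $\epsilon^2k\gtrsim(\log\Delta)/\epsilon$. Our rule for this case discards groups of advertisers whose surroundings are provably undersupplied. The main work is to show that all the others can then be served at once.

## 2. PRELIMINARIES AND MAIN RESULTS

### 2.1. Adwords problem

Advertiser $i\in[n]$ has a budget $B_i$ and bids $b_{ij}\in[0,b_i]$ on queries of type $j$. There are $m$ queries, drawn independently, with type $j$ having unknown probability $p_j$. Each query is assigned on arrival to at most one advertiser. The revenue from $i$ is the smaller of $B_i$ and the sum of its bids on the queries it receives.

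We say that $i$ *bids on* $j$ if $b_{ij}>0$, and we only assign queries to advertisers who bid on them. An instance is *single-bid* if $b_{ij}\in\{0,b_i\}$ for all $i,j$. The *competition graph* joins two advertisers if both bid on some type in the support. Throughout, $\Delta\ge1$ bounds its degrees, and $d$ bounds the number of bidders on a type.

### 2.2. Targets and individual loss

The algorithm is given $m$, the $B_i$'s, the $b_i$'s, and *targets* $C_i\le B_i$. The targets are the consumptions of some feasible solution $x^*$ of the distribution instance:
$$\sum_j mp_jb_{ij}x^*_{ij}=C_i\ \ \forall i,\qquad \sum_i x^*_{ij}\le1\ \ \forall j,\qquad x^*\ge0 .$$
The algorithm is not given $x^*$. The instance is *saturated* if $C_i=B_i$ for all $i$. We write $v_{ij}=b_{ij}/b_i$ and $k_i=C_i/b_i$, and assume $k=\min_ik_i\ge1$.

The *loss of $i$* is $1-\mathbb E[\text{revenue from }i]/C_i$. The *individual loss* of an algorithm is the largest loss of any advertiser. If $x^*$ is optimal, an individual loss of $\epsilon$ implies a competitive ratio of at least $1-\epsilon$.

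We call an algorithm *efficient* if it uses polynomially many arithmetic operations and solves polynomially many linear or convex quadratic programs of polynomial size.

We use two standard facts.

* **(F1)** A sum of independent $[0,1]$ variables with total mean $\nu$ is at most $\nu-a$ with probability at most $e^{-a^2/2\nu}$, for $a>0$.
* **(F2)** At most $\Delta^{2(s-1)}$ connected sets of size $s$ contain a given advertiser. Indeed, each is the vertex set of a walk of length $2(s-1)$ around a spanning tree.

### 2.3. Results

*2.3.1. Single-bid instances.* Here we determine the loss up to a constant factor.

**THEOREM 2.1.** *Let $N=\min(\Delta,dk)$.*

*(a) There is an efficient online algorithm whose individual loss on every single-bid instance is at most $6\sqrt{\ln(3N)/k}$. It does not need to know $\Delta$ or $d$.*

*(b) For all integers $k\ge1$ and $2\le d\le\Delta+1$, every online algorithm has individual loss $\Omega(\min\{1,\sqrt{\ln(3N)/k}\})$ on some saturated instance with these parameters and with 0/1 bids.*

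*2.3.2. Arbitrary bids.* Our main result is that the exponent becomes $1/3$.

**THEOREM 2.2.** *(a) There is an efficient online algorithm that, given $\Delta$, has individual loss*
$$O\Big(\big(\ln(\Delta+1)\ln(k+1)/k\big)^{1/3}\Big)$$
*on every instance whose competition graph has degrees at most $\Delta$.*

*(b) For all integers $k\ge1$ and $n\ge\Delta\ge4$, every online algorithm has individual loss*
$$\Omega\Big(\min\Big\{1,\ \sqrt{\ln n/k},\ (\ln\Delta/k)^{1/3}\Big\}\Big)$$
*on some saturated instance with parameters $k$ and $\Delta$, at most $n$ advertisers, and two nonzero bid values.*

*Remark 2.3.* Both lower bounds allow randomized algorithms. A loss of $O(\sqrt{\ln(n+1)/k})$ is always achievable (Section 3.1). So the bound in Theorem 2.2(b) is tight within a factor $O(\ln^{1/3}(k+1))$ throughout its range.

*Organization.* Section 3 reduces the online problem to an offline one and proves Theorem 2.1. Section 4 treats arbitrary bids and proves Theorem 2.2.

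## 3. SINGLE-BID INSTANCES

### 3.1. From offline rules to online algorithms

This subsection applies to arbitrary bids. Consider a sample of $t\le m$ queries, and put
$$\mu_i=tk_i/m,\qquad \mu=tk/m,\qquad \mu(S)=\sum_{i\in S}\mu_i .$$
Note that $\mu\le k$. From now on $j$ indexes the sampled queries. An *allocation* is a vector $x\ge0$ with $\sum_ix_{ij}\le1$ for every $j$, and with $x_{ij}=0$ whenever $v_{ij}=0$. The *level* of $i$ is
$$\ell_i(x)=\frac1{\mu_i}\sum_jv_{ij}x_{ij}.$$

A *rule* maps each multiset of queries to an allocation with all levels at most 1. Larger levels can always be scaled down to 1. We may assume that identical queries are allocated identically, since averaging over them changes no level.

> **ALGORITHM 1: Online allocation from a rule**
>
> For $t=1,\dots,m$:
> 1. Apply the rule to the first $t$ queries, obtaining $x^t$.
> 2. Assign query $t$ to advertiser $i$ with probability $x^t_{it}$.

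**LEMMA 3.1.** *If $\mathbb E[\ell_i(x^t)]\ge1-\epsilon_t$ for all $t$, then the loss of $i$ under Algorithm 1 is at most $\frac1m\sum_t\epsilon_t+\frac1{2\sqrt k}$.*

PROOF. Let $\xi_t$ equal $v_{it}$ if query $t$ goes to $i$, and $0$ otherwise. Let $\mathcal G_t$ be generated by the multiset of the first $t$ queries, together with all queries and coins after step $t$. Given $\mathcal G_t$, query $t$ is uniform in that multiset. Hence
$$e_t:=\mathbb E[\xi_t\mid\mathcal G_t]=\frac{k_i}{m}\,\ell_i(x^t)\le\frac{k_i}m .$$
For $t'>t$ the variable $\xi_{t'}-e_{t'}$ is $\mathcal G_t$-measurable, so the terms of $Z=\sum_t(\xi_t-e_t)$ are orthogonal. Thus $\mathbb EZ=0$ and $\mathbb EZ^2\le\sum_t\mathbb E\xi_t^2\le k_i$. It follows that $\mathbb E\max(-Z,0)=\mathbb E|Z|/2\le\sqrt{k_i}/2$.

Since $\sum_te_t\le k_i$, the revenue from $i$ divided by $b_i$ is at least
$$\min\Big(k_i,\sum_t\xi_t\Big)\ge\sum_te_t-\max(-Z,0).$$
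Take expectations and divide by $k_i$. □

For the analysis only, give each sampled query an independent *owner*, drawn according to the fractions $x^*$ of its type. A query may have no owner. Let $y^*$ be the allocation that gives every query to its owner. Then $\mathbb E[\ell_i(y^*)]=1$.

As a first example, take the rule that maximizes the smallest level. By (F1), $\min_i\ell_i(y^*)\le1-\theta$ with probability at most $ne^{-\theta^2\mu/2}$. So $\epsilon_t=O(\sqrt{\ln(n+1)/\mu})$. Since $\frac1m\sum_t\sqrt{m/t}\le2$, the individual loss is $O(\sqrt{\ln(n+1)/k})$.

### 3.2. The balanced rule

Now let the instance be single-bid, so that $v_{ij}\in\{0,1\}$. The *balanced rule* minimizes $\sum_i\mu_i(1-\ell_i(x))^2$ over allocations with all levels at most 1.

**LEMMA 3.2.** *Let $\theta>0$ be such that $f=e^{-\theta^2\mu/4}\le1/(3N)$. Then for every advertiser $u$, the balanced rule has $\Pr[\ell_u(x)\le1-\theta]\le f$.*

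PROOF. The derivative of the objective with respect to $x_{ij}$ is $-2(1-\ell_i)$ when $i$ bids on $j$. So if $\ell_i<1$ and $i$ bids on $j$, then $j$ is fully allocated, and only to advertisers of level at most $\ell_i$.

Suppose $\ell_u\le1-\theta$. Draw an arc $i\to i'$ if $i'$ receives part of a query owned by $i$, and let $S$ be the set reachable from $u$. All of $S$ has level at most $1-\theta$, and the queries owned by $S$ are fully allocated within $S$. Therefore
$$S\text{ owns at most }(1-\theta)\mu(S)\text{ queries.}\tag{1}$$
Each query is owned by $i$ with probability $\mu_i/t$. Put $q_i=e^{-\theta^2\mu_i/2}\le f^2$.

*Case $N=\Delta$.* The set $S$ is connected in the competition graph. By (F1), a fixed set satisfies (1) with probability at most $\prod_{i\in S}q_i$. By (F2), the probability we want is at most
$$\sum_{s\ge1}\Delta^{2(s-1)}f^{2s}\le\tfrac98f^2\le f .$$

*Case $N=dk$.* A *witness* is a rooted tree on a set $S$ of advertisers, with edges labeled by positions in $[t]$, such that edges with the same label have the same parent. It *occurs* if (1) holds and, for every edge with label $j$, the parent owns query $j$ and the child bids on it. We have shown that some witness rooted at $u$ occurs.

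Let $\pi(i,A)$ be the probability that a query is owned by $i$ and that all of $A$ bid on it. Fix a witness with $r$ distinct labels, in which label $j$ has parent $i_j$ and set of children $A_j$. The conditions on the edges hold with probability $\prod_j\pi(i_j,A_j)$.

Given these conditions, the number of other queries owned by $S$ is binomial with mean $\nu=(t-r)\mu(S)/t$. As $\mu(S)\le t$, we have $\mu(S)-r\le\nu\le\mu(S)$. So (1) requires this number to be at most $\nu-\theta\mu(S)$. By (F1), the witness occurs with probability at most its *weight*
$$\prod_{i\in S}q_i\prod_j\pi(i_j,A_j).$$

We show by induction on $h$ that the witnesses of depth at most $h$ with any given root $i$ have total weight at most $f$. For $h=0$ the weight is $q_i\le f$. In general, a witness is specified by a possibly empty set of children of $i$ for each position, and a witness of smaller depth for each child. A query has at most $d$ bidders and $df\le1/3$, so
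$$\sum_{A\ne\emptyset}\pi(i,A)f^{|A|}\le\frac{\mu_i}t\big((1+f)^d-1\big)\le\frac{2df\mu_i}t .$$
The total weight is therefore at most
$$q_i(1+2df\mu_i/t)^t\le\exp\big(-\mu_i(\theta^2/2-2df)\big).$$
Finally, $2df\le1/k\le1/\mu\le\theta^2/4$, because $\theta^2\mu/4=\ln(1/f)>1$. So the total weight is at most $e^{-\theta^2\mu_i/4}\le f$. □

PROOF OF THEOREM 2.1(a). Lemma 3.2 applies to all $\theta\ge\theta_0=2\sqrt{\ln(3N)/\mu}$. Hence
$$\mathbb E[1-\ell_u]\le\theta_0+\int_{\theta_0}^\infty e^{-\theta^2\mu/4}\,d\theta\le\theta_0+\frac2{\theta_0\mu}\cdot\frac1{3N}\le\frac76\theta_0 .$$
By Lemma 3.1 the loss is at most $\frac{14}3\sqrt{\ln(3N)/k}+\frac1{2\sqrt k}\le6\sqrt{\ln(3N)/k}$. □

### 3.3. A tight example

All our lower bounds have the following form. A type has *rate* $r$ if its probability is $r/m$. We take $m$ to be any integer at least the total rate, and put the remaining probability on a type with no bidders.

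Some advertisers are *leaves*. Each leaf has a *private* type, on which it bids 1 and nobody else bids. There is one instance for each leaf $z$. In it, the private type of $z$ has rate $k'-\delta$, where $\delta\le k'/2$, and those of the other leaves have rate $k'$. Nothing else depends on $z$. We write $\mathbb E_z$ for expectation in instance $z$, and $\operatorname{avg}_z$ for the average over leaves.

**LEMMA 3.3.** *Let $z_0$ be a leaf, and for each leaf $z$ let $\Phi_z$ be a bounded function of the queries and the algorithm's coins. Then*
$$\operatorname{avg}_z\mathbb E_z\Phi_z\le2\delta^2/k'+\ln\mathbb E_{z_0}\big[\operatorname{avg}_ze^{\Phi_z}\big].$$

PROOF. Let $P_z$ be the law of the queries and coins in instance $z$. For $z\ne z_0$,
$$\mathrm{KL}(P_z\|P_{z_0})=\delta\ln\frac{k'}{k'-\delta}\le2\delta^2/k' .$$
Jensen's inequality gives the Donsker–Varadhan bound
$$\mathbb E_z\Phi_z-\mathrm{KL}(P_z\|P_{z_0})=\mathbb E_z\ln\Big(e^{\Phi_z}\frac{dP_{z_0}}{dP_z}\Big)\le\ln\mathbb E_{z_0}e^{\Phi_z}.$$
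Average over $z$ and use the concavity of the logarithm. □

The *share* of advertiser $i$ in a type is the fraction of steps $t$ at which the algorithm, given its coins and the first $t-1$ queries, would assign a query of that type to $i$. The shares in a type sum to at most 1 in every outcome. Query $t$ is independent of the past, so the expected number of queries of the type that $i$ receives is the rate times the expected share.

PROOF OF THEOREM 2.1(b). If $N<6^4$, take one advertiser with budget $k$, who bids 1 on each of $2k$ queries with probability $1/2$. Its loss is at least $\frac12\binom{2k}k4^{-k}\ge1/(4\sqrt k)$, which suffices.

Otherwise put
$$\epsilon=\min\Big\{\frac18,\frac1{24}\sqrt{\frac{\ln N}k}\Big\},\quad k'=k,\quad\delta=4\epsilon k,\quad g=d-1,\quad H=\Big\lfloor\min\Big\{\frac\Delta g,\frac1{4\epsilon}\Big\}\Big\rfloor .$$
There are $L=gH$ leaves, in $H$ groups of size $g$, and one *hub*. All budgets and targets are $k$. Each group has a type of rate $\delta$, on which its members and the hub bid 1. The hub also has a private type of rate $k-(H-1)\delta\ge0$. Degrees are at most $\Delta$, and types have at most $d$ bidders. Instance $z$ is saturated: $z$ takes the type of its group, and the hub takes the other group types.

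Since $g^2k\ge N/2$ and $\ln N\le\sqrt N$, we have $g/(4\epsilon)\ge6\sqrt{N/(2\ln N)}\ge2N^{1/4}$. Also $\Delta\ge N\ge2N^{1/4}$. Hence $L\ge N^{1/4}\ge6$.

Suppose the individual loss is at most $\epsilon$ in every instance. Let $a_z$ be the share of leaf $z$ in the type of its group. The guarantee for $z$ in instance $z$ gives $k-\delta+\delta\,\mathbb E_za_z\ge(1-\epsilon)k$, so $\mathbb E_za_z\ge3/4$. The guarantee for the hub in instance $z_0$ gives $k+\delta-\delta\sum_z\mathbb E_{z_0}a_z\ge(1-\epsilon)k$, so $\sum_z\mathbb E_{z_0}a_z\le5/4$.

Apply Lemma 3.3 with $\Phi_z=a_z\ln L$. As $L^a\le1+La$ on $[0,1]$, we have $\mathbb E_{z_0}\operatorname{avg}_ze^{\Phi_z}\le9/4\le\sqrt L$. Thus $\frac34\ln L\le32\epsilon^2k+\frac12\ln L$, and so
$$\tfrac1{16}\ln N\le\tfrac14\ln L\le32\epsilon^2k\le\tfrac1{18}\ln N ,$$
a contradiction. □

## 4. ARBITRARY BIDS

The proof of Lemma 3.2 uses the fact that a query counts the same for every advertiser who bids on it. Without this, (1) fails, and we use a different rule.

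Fix a sample of $t$ queries and $\epsilon\in(0,1/6]$. Put
$$\kappa=\frac{\epsilon}{\ln(\Delta+1)},\qquad J=\Big\lceil\frac{\log_2(1/\epsilon)}\kappa\Big\rceil,\qquad R=1+\Big\lceil\frac{\ln(J/\epsilon)}\epsilon\Big\rceil .$$
These choices ensure that
$$(\Delta+1)^\kappa=e^\epsilon,\qquad2^{-J\kappa}\le\epsilon,\qquad J(1-\epsilon)^{R-1}\le\epsilon,\qquad R\ge1/\epsilon.\tag{2}$$
Distances are measured in the *sample graph*, which joins two advertisers if both bid on a sampled query. It is a subgraph of the competition graph, and the algorithm can see it. Let $\Gamma_r(T)$ be the set of advertisers within distance $r$ of $T$.

### 4.1. Obstructions

A *cluster* is a nonempty set $K$ of advertisers that becomes connected when any two members at distance at most $2R$ are joined. A cluster is an *obstruction* if every allocation $y$ has
$$\sum_{i\in\Gamma_R(K)}\max\{0,\,1-\epsilon-\ell_i(y)\}>\epsilon|K|/2.\tag{3}$$
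One linear program decides whether a given cluster is an obstruction. If it is not, the program yields an allocation $y^K$ in which at most $|K|/2$ members of $\Gamma_R(K)$ have level below $1-2\epsilon$.

When $n$ is large there may be many obstructions. However, any given advertiser is unlikely to belong to one.

**LEMMA 4.1.** *If $\epsilon^2\mu\ge20R\ln(4\Delta^2)$, then each advertiser $u$ lies in some obstruction with probability at most $\epsilon$.*

PROOF. Suppose $u$ lies in an obstruction $K$. Let
$$A=\{i\in\Gamma_R(K):\ell_i(y^*)<1-\epsilon\},\qquad W=\frac1\epsilon\sum_{i\in A}(1-\ell_i(y^*)).$$
Then $W\ge|A|$. Applying (3) to $y^*$ gives $W>|K|/2$, so $A\neq\emptyset$.

Connect $K$ by $|K|-1$ paths of length at most $2R$, and attach each member of $A$ by a path of length at most $R$. This gives a connected set $S\supseteq A\cup\{u\}$ with $|S|\le2R|K|+R|A|\le5RW$. Hence
$$\sum_{i\in A}(1-\ell_i(y^*))\ge\epsilon M,\qquad\text{where }M=\max\{|A|,\,|S|/(5R)\}.\tag{4}$$

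Now fix a set $S\ni u$ that is connected in the competition graph, and a nonempty $A\subseteq S$. The variable $\mu\sum_{i\in A}\ell_i(y^*)$ is a sum of $t$ independent $[0,1]$ variables, with total mean $\mu|A|$. By (F1), the probability of (4) is at most
$$\exp\big(-\epsilon^2\mu M^2/(2|A|)\big)\le e^{-\epsilon^2\mu M/2}.$$
We have $M\ge\frac12+|S|/(10R)$, and by (F2) at most $(2\Delta^2)^s$ pairs $(S,A)$ have $|S|=s$. The total probability is at most
$$e^{-\epsilon^2\mu/4}\sum_{s\ge1}\big(2\Delta^2e^{-\epsilon^2\mu/(20R)}\big)^s\le e^{-\epsilon^2\mu/4}\le e^{-5R}\le\epsilon .\qquad\square$$

### 4.2. Serving all advertisers outside obstructions

The allocations $y^K$ are unrelated to one another, and each may fail a set half as large as $K$. We first show that they can be laid on top of each other, so that the failed set halves each time while the other advertisers hardly suffer.

**LEMMA 4.2.** *Given a set $T$, one can efficiently find either an obstruction contained in $T$, or an allocation in which all but at most $2^{-J}|T|$ members of $T$ have level at least $1-4\epsilon$.*

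PROOF. Let $\eta=(1-\epsilon)^{R-1}$ and $\alpha_s=(1-\epsilon)(1-2\epsilon)-s\eta$. For $s=0,\dots,J$ we construct an allocation $x$ and a set $T_s\subseteq T$ such that
$$|T_s|\le2^{-s}|T|\qquad\text{and}\qquad\ell_i(x)\ge\alpha_s\ \text{ for all }i\in T\setminus T_s .$$
This suffices, since $\alpha_J\ge1-4\epsilon$ by (2). Start with $x=0$ and $T_0=T$.

Given $x$ and $T_s$, split $T_s$ into maximal clusters. If one of them is an obstruction, return it. Otherwise we have an allocation $y^K$ for each cluster $K$. Different clusters are more than $2R$ apart, so each $i\in\Gamma_R(T_s)$ lies in $\Gamma_R(K)$ for exactly one cluster $K=K(i)$. Put
$$T_{s+1}=\{i\in T\cap\Gamma_R(T_s):\ \ell_i(y^{K(i)})<1-2\epsilon\}.$$
Then $|T_{s+1}|\le|T_s|/2$.

If $i$ is at distance $r$ from $T_s$, let $\lambda_i=(1-\epsilon)^r$ for $r<R$, and $\lambda_i=0$ otherwise. Let $\bar\lambda_j$ be the largest $\lambda_i$ among the bidders on $j$, or $0$ if there are none. Define
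$$x'_{ij}=(1-\bar\lambda_j)\,x_{ij}+\lambda_i\,y^{K(i)}_{ij},$$
where the last term is omitted if $\lambda_i=0$.

Any two bidders on $j$ are adjacent. If both have $\lambda>0$, their nearest points in $T_s$ are within distance $2R-1$, so they have the same $K(i)$. Hence $\sum_ix'_{ij}\le(1-\bar\lambda_j)+\bar\lambda_j=1$, and $x'$ is an allocation.

Take $i\in T\setminus T_{s+1}$, at distance $r$ from $T_s$. If $r\ge1$, then $\ell_i(x)\ge\alpha_s$, and $\bar\lambda_j\le\beta:=(1-\epsilon)^{r-1}$ for every $j$ on which $i$ bids. There are four cases.

* If $r=0$, then $\ell_i(x')\ge\ell_i(y^{K(i)})\ge1-2\epsilon$.
* If $1\le r<R$, then $\ell_i(x')\ge(1-\beta)\alpha_s+\beta(1-\epsilon)(1-2\epsilon)\ge\alpha_s$.
* If $r=R$, then $\ell_i(x')\ge(1-\eta)\alpha_s\ge\alpha_s-\eta$.
* If $r>R$, then $\ell_i(x')=\ell_i(x)\ge\alpha_s$.

In each case $\ell_i(x')\ge\alpha_{s+1}$, so we continue with $x'$ and $T_{s+1}$. □

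Continuing until the failed set is empty could take $\log n$ rounds, each costing $\eta$, which would bring back the dependence on $n$. Duality shows that $J$ rounds are enough.

**LEMMA 4.3.** *Given a set $U$, one can efficiently find either an obstruction contained in $U$, or an allocation in which every member of $U$ has level at least $1-6\epsilon$.*

PROOF. For weights $w\ge0$ on the advertisers, let $\operatorname{val}(w)=\max_x\sum_iw_i\ell_i(x)$, where the maximum is over allocations. We search for the desired allocation by linear programming. If there is none, the dual provides $w\ge0$, supported on $U$, with
$$\operatorname{val}(w)<(1-6\epsilon)\,w([n]).\tag{5}$$

Choose a nonempty subset $T$ of the support of $w$ that maximizes $w(T)/|T|^\kappa$. It is enough to try the prefixes in decreasing order of weight. By this choice, every set $A$ satisfies
$$w(A)\le(|A|/|T|)^\kappa\,w(T).$$
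By (2), this has two consequences. First, $w(\Gamma_1(T))\le e^\epsilon w(T)$, since $|\Gamma_1(T)|\le(\Delta+1)|T|$. Second, every set of size at most $2^{-J}|T|$ has weight at most $\epsilon w(T)$.

Apply Lemma 4.2 to $T$. If it returns an obstruction, we are done. Otherwise let $w'$ be the restriction of $w$ to $T$, and $w''$ its restriction to the complement of $\Gamma_1(T)$. The allocation from Lemma 4.2 shows that
$$\operatorname{val}(w')\ge(1-4\epsilon)(1-\epsilon)e^{-\epsilon}\,w(\Gamma_1(T))\ge(1-6\epsilon)\,w(\Gamma_1(T)).$$
No sampled query has bidders both in $T$ and outside $\Gamma_1(T)$. Hence $\operatorname{val}(w)\ge\operatorname{val}(w')+\operatorname{val}(w'')$.

It follows that $w''$ also satisfies (5), and it has smaller support. Repeat with $w''$. The zero vector does not satisfy (5), so an obstruction is found within $n$ repetitions. □

> **ALGORITHM 2: The rule for arbitrary bids**
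>
> 1. Set $\epsilon=c\,(\ln(\Delta+1)\ln(k+1)/\mu)^{1/3}$, where $c\ge2$ is a large absolute constant. If $\epsilon>1/6$, return the empty allocation.
> 2. Set $U=[n]$. While Lemma 4.3 returns an obstruction $K\subseteq U$, replace $U$ by $U\setminus K$.
> 3. Return the allocation found by Lemma 4.3, with levels above 1 scaled down to 1.

PROOF OF THEOREM 2.2(a). Step 2 makes at most $n$ deletions, so the rule is efficient.

Suppose $\epsilon\le1/6$. Since $\mu\le k$ and $c\ge2$, the definition of $\epsilon$ gives $1/\epsilon\le k$ and $\ln(\Delta+1)\le k$. So $J/\epsilon$ is bounded by a fixed polynomial in $k$, and $R\le c'\ln(k+1)/\epsilon$ for an absolute constant $c'$ that does not depend on $c$. As $\ln(4\Delta^2)\le4\ln(\Delta+1)$, the hypothesis of Lemma 4.1 holds once $c^3\ge80c'$.

Whether a set is an obstruction depends only on the sample, and not on $U$. An advertiser that lies in no obstruction is therefore never deleted, and receives level at least $1-6\epsilon$. Thus every $u$ has
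$$\mathbb E[\ell_u]\ge(1-\epsilon)(1-6\epsilon)\ge1-7\epsilon .$$
The bound $\mathbb E[\ell_u]\ge 1-7\epsilon$ is trivial when $\epsilon>1/6$. The theorem now follows from Lemma 3.1 and $\frac1m\sum_t(m/t)^{1/3}\le3/2$. □

### 4.3. An example showing that the cube root is necessary

Take a complete $g$-ary tree of depth $h$, where $g\ge2$ and $h\ge1$. Every vertex except the root is an advertiser, so there are at most $2g^h$ advertisers. Internal advertisers have budget and target $k$. Leaves have budget and target $k'$, and private types as in Section 3.3, with $\delta\le k$.

Each internal vertex $u$, including the root, has a type $Q_u$ of rate $k$. Its bidders are the children of $u$, and $u$ itself unless it is the root. Internal advertisers bid 1 on these types, and leaves bid $\delta/k$. Every advertiser has at most $2g$ competitors.

Instance $z$ is saturated. Each advertiser on the path from the root to $z$ takes the type of its parent, every other internal advertiser takes its own type, and the leaves take their private types. Thus the small shortfall $\delta$ at $z$ requires every internal advertiser on the path to change its entire supply.

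**LEMMA 4.4.** *Suppose that in every instance $z$, the expected revenue from $z$ is at least $k'-\delta/8$ and each internal advertiser has loss at most $1/(8h)$. Then $h\ln g\le14\delta^2/k'$.*

PROOF. Let $a_i$ be the share of $i$ in the type of its parent. In instance $z$, the expected revenue from $z$ is at most $k'-\delta+\delta\,\mathbb E_za_z$. So $\mathbb E_za_z\ge7/8$.

If $u$ is an internal advertiser with a child $i$, the expected revenue from $u$ is at most $k\,\mathbb E_za_u+k(1-\mathbb E_za_i)$. So $\mathbb E_za_u\ge\mathbb E_za_i-1/(8h)$. It follows that $\mathbb E_za_u\ge3/4$ for all $h$ advertisers $u$ on the path to $z$.

Let $\Phi_z=\ln g\cdot\sum_ua_u$, where the sum is over those $h$ advertisers. Then $\mathbb E_z\Phi_z\ge\frac34h\ln g$.

The shares of $g$ siblings sum to at most 1, and $g^a\le1+(g-1)a$ on $[0,1]$. So the average of $g^{a_i}$ over the children of any vertex is at most $2-1/g$. Applying this at each depth gives $\operatorname{avg}_ze^{\Phi_z}\le(2-1/g)^h$ in every outcome. By Lemma 3.3,
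$$h\big(\tfrac34\ln g-\ln(2-1/g)\big)\le2\delta^2/k' .$$
The expression in parentheses is at least $\frac17\ln g$. For $g=2$ and $g=3$ it exceeds $0.11$ and $0.31$ respectively, and for $g\ge4$ we have $\ln2\le\frac12\ln g$. □

PROOF OF THEOREM 2.2(b). Put $g=\lfloor\Delta/2\rfloor$ and
$$h=\min\Big\{\big\lceil(k/\ln g)^{1/3}\big\rceil,\ \lfloor\log_g(n/2)\rfloor\Big\},\qquad\epsilon=\min\Big\{\frac1{16},\ \frac1{8h},\ \frac1{30}\sqrt{\frac{h\ln g}k}\Big\}.$$
Then $h\ge1$ and $2g^h\le n$. Take $k'=k$ and $\delta=8\epsilon k\le k/2$. If the individual loss were at most $\epsilon$ in every instance, Lemma 4.4 would give
$$h\ln g\le896\,\epsilon^2k\le\tfrac{896}{900}\,h\ln g ,$$
which is false.

It remains to estimate $\epsilon$. We have
$$\frac1h\ge\frac12\min\Big\{1,\Big(\frac{\ln g}k\Big)^{1/3}\Big\},\qquad\sqrt{\frac{h\ln g}k}\ge\min\Big\{\Big(\frac{\ln g}k\Big)^{1/3},\sqrt{\frac{\ln(n/2)}{2k}}\Big\}.$$
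Since $\ln g=\Omega(\ln\Delta)$ and $\ln(n/2)=\Omega(\ln n)$, the bound follows. □

*Remark 4.5.* In the revenue bound of Devanur et al. [2012], each advertiser's term depends only on its own budget-to-bid ratio. Individual guarantees cannot have that square-root form, even for 0/1 bids and even with polylogarithmic slack. Suppose an algorithm keeps the loss of each $i$ at most $\sqrt{\Lambda/k_i}$ on all such instances with $\Delta=4$ and $k\le k_i\le k^2$, where $1\le\Lambda\le k/128$. Take $g=2$, $\delta=k$, $k'=k^2/(64\Lambda)$ and $h=\lfloor\sqrt{k/\Lambda}/8\rfloor$. All bids are then 0 or 1, and Lemma 4.4 gives $h\ln2\le896\Lambda$. So $\Lambda=\Omega(k^{1/3})$.

## 5. CONCLUSION

For total revenue, knowing the consumptions is as good as knowing the distribution, up to constants. For the individual advertiser it is not. When competition is sparse the loss is still independent of the number of advertisers. For fixed $\Delta\ge4$, its exponent in $k$ is $1/2$ for single-bid instances and $1/3$ for arbitrary bids.

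Two questions remain. The factor $\log^{1/3}k$ in Theorem 2.2(a) comes from cutting off the blending at distance $R$ in each of $J$ rounds, and we do not know whether it is needed.

**QUESTION 5.1.** *For arbitrary bids and $\Delta\ge4$, is an individual loss of $O((\log\Delta/k)^{1/3})$ achievable?*

For single-bid instances, a bound on the number of bidders per query is enough to remove $n$. For arbitrary bids our proof needs a bound on the number of competitors.

**QUESTION 5.2.** *For arbitrary bids and fixed $d$, does the optimal individual loss tend to zero as $k$ grows, uniformly in $n$ and $\Delta$?*
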